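# How much can common parameters save in testing equivalence of regression curves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equivalence of two regression curves can gain power from the assumption that the curves have some parameters in common. We determine how large this gain can be if the trial is free to choose its doses, possibly adaptively. For normal errors with known variances we compare the smallest sample sizes that achieve a given power with and without the assumption, as the level tends to zero. If both groups follow the same linear model with $p$ parameters, of which $p'$ are common, the ratio is at most
$$\kappa(p,p')=1+\frac{p'}2+\sqrt{\frac{p'^2}{4}+p'\,\frac{p-p'-1}{p-p'}}\;<\;p'+2 .$$
This holds for all regression functions, all equivalence margins and all true curves under the alternative, and the constant is best possible for every $1\le p'<p$. For a common placebo response, the sharp bound over all linear models is the squared golden ratio $(3+\sqrt5)/2$. The upper bound carries over to regular non-linear models, such as the sigmoid Emax model, in the limit of small margins and nearby parameters.

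## 1 Introduction

Dose response relationships in two populations are often compared in order to justify a pooled analysis. For this purpose one has to show, at a controlled Type I error rate, that the maximal distance between two regression curves is below a given margin. Tests based on confidence bands were developed by Liu et al. (2009), Gsteiger et al. (2011) and Bretz et al. (2018), and a constrained bootstrap test by Dette et al. (2018). Möllenhoff, Bretz and Dette (2019) extended the bootstrap test to curves that share parameters, such as the placebo response or the maximum effect. In their simulations, which use fixed designs, the power grows with the number of shared parameters. This raises the question of how much any method can extract from such an assumption.

For a fixed design there is no limit, because the separate curves need not even be identifiable. The doses are chosen by the investigator, however, so each analysis should be allowed its own best design. Dette and Schorning (2016) constructed optimal designs for comparing two separately fitted curves. For models with common parameters, Feller et al. (2017) derived $D$-optimal designs, Schorning and Konstantinou (2017) their Bayesian counterparts, and Liu et al. (2026) $c$-optimal designs. These papers optimize the precision of estimation within a given model. For linear models, the theorem of Kiefer and Wolfowitz (1960) implies that $p'$ common parameters out of $p$ gain the factor $p/(p-p')$ if the true curves coincide. If they differ, it gives only the upper bound $p$.

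Sample sizes under adaptive sampling have been studied since Chernoff (1959), more recently by Garivier and Kaufmann (2016). The design criterion that arises below is the one for thresholding in linear bandits (Degenne et al., 2020; Ochoa Rivera and Tewari, 2024). For best arm identification, Zhu et al. (2022) showed that one additional regressor can increase the corresponding criterion by an arbitrarily large amount. We are not aware of an earlier bound on the gain from common parameters that does not grow with $p$.

In this paper we find the exact worst case for linear models with normal errors, in the limit of small levels. It lies between $p'+1$ and $p'+2$, however large the model is. Section 2 contains the bound, the examples showing that it is sharp, and a local version for non-linear models. In Section 3 we give an inequality for a fixed level, and in Section 4 we discuss Emax models. The main proofs are collected in an appendix.

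## 2 Methodology

### 2.1 Models with common parameters

A patient from group $\ell\in\{1,2\}$ who receives the dose $d$ from a compact interval $\mathcal D$ has the response
$$Y=m(d,\beta_\ell)+\sigma_\ell Z,\qquad \beta_\ell\in B\subset\mathbb R^p .$$
The errors $Z$ are independent and standard normal, and $\sigma_1,\sigma_2>0$ are known. We write $\sigma=\sigma_1+\sigma_2$ and consider two settings.

* **(L)** $B=\mathbb R^p$ and $m(d,\beta)=\beta^Tf(d)$, where $f$ is continuous with linearly independent components.
* **(N)** $B$ is compact and $m$ is continuous on $\mathcal D\times B$.

Let $1\le p'<p$ and $q=p-p'$. Put $\Theta_{\rm sep}=B\times B$, and let $\Theta_{\rm com}$ be the set of pairs $(\beta_1,\beta_2)$ whose first $p'$ coordinates agree. For $\theta=(\beta_1,\beta_2)$ define $d_\infty(\theta)=\max_{d\in\mathcal D}|m(d,\beta_1)-m(d,\beta_2)|$. Given a margin $\varepsilon>0$, the null hypotheses with and without common parameters are
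$$H_\bullet=\{\theta'\in\Theta_\bullet: d_\infty(\theta')\ge\varepsilon\},\qquad \bullet\in\{{\rm com},{\rm sep}\}.$$

### 2.2 Sample sizes for testing equivalence

A *trial of size $n$* selects $n$ points $(\ell,d)\in\mathcal X=\{1,2\}\times\mathcal D$ one after another, observes the responses, and then decides whether to claim equivalence. Each choice may depend on the earlier data and on independent randomization. This includes early stopping and the use of a common placebo group.

Fix a power $\gamma\in(0,1)$ and an alternative $\theta=(\beta_1,\beta_2)\in\Theta_{\rm com}$ with $d_\infty(\theta)<\varepsilon$. Let $n_\bullet(\alpha)$ be the smallest size of a trial that claims equivalence with probability at most $\alpha$ at every point of $H_\bullet$, and with probability at least $\gamma$ at $\theta$. As in any sample size calculation, the trial may be planned for $\theta$. The *gain* from the common parameters is the Bahadur-type efficiency
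$$\Gamma=\lim_{\alpha\to0}\frac{n_{\rm sep}(\alpha)}{n_{\rm com}(\alpha)} .$$

For $\theta'=(\beta_1',\beta_2')$ put $s_{\theta'}(\ell,d)=\{m(d,\beta'_\ell)-m(d,\beta_\ell)\}/\sigma_\ell$, and define $T_\bullet$ by
$$\frac1{T_\bullet}=\sup_\xi\inf_{\theta'\in H_\bullet}\int s_{\theta'}^2\,d\xi ,$$
where $\xi$ runs through the designs, that is, the probability measures on $\mathcal X$. The following result is a version of Chernoff's theory for trials of bounded size. Its proof uses standard arguments and is included for completeness.

**Proposition 2.1.** *Assume (L) or (N), and $0<T_\bullet<\infty$. For $0<\alpha<\gamma$,*
$$n_\bullet(\alpha)\ge 2T_\bullet\Big(\sqrt{\log(1/\alpha)}-\sqrt{\log(1/\gamma)}\Big)^2. \tag{2.1}$$
*Moreover, $n_\bullet(\alpha)/\{2\log(1/\alpha)\}\to T_\bullet$ as $\alpha\to0$, and non-adaptive trials attain this limit.*

Thus $\Gamma=T_{\rm sep}/T_{\rm com}\ge1$, whatever the value of $\gamma$.

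### 2.3 The maximal gain in linear models

Assume (L). Let $V$ be the span of all components of $f$, and $W$ the span of the last $q$ components. Put
$$\Delta=(\beta_1-\beta_2)^Tf\in W,\qquad u=\varepsilon-|\Delta|>0,\qquad \|g\|_u=\max_{d\in\mathcal D}\frac{|g(d)|}{u(d)} .$$
We say that a finite measure $\mu$ on $\mathcal D$ *dominates* a subspace $E\subset V$ if $\|g\|_u^2\le\int g^2d\mu$ for all $g\in E$. If $f_E$ is a basis of $E$, this means that $I_\mu=\int f_Ef_E^Td\mu$ is non-singular and
$$f_E(d)^TI_\mu^{-1}f_E(d)\le u(d)^2\qquad\text{for all } d\in\mathcal D. \tag{2.2}$$
Let $t(E)$ be the smallest total mass of such a measure. It is the value of a weighted $G$-optimal design problem, and the minimum exists by weak compactness.

**Lemma 2.2.** *Under (L), $T_{\rm sep}=\sigma^2t(V)$ and $T_{\rm com}=\sigma^2t(W)$.*

Let $\kappa=\kappa(p,p')$ be the constant in the abstract. It is the larger root of
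$$q(\kappa-1)(\kappa-1-p')=p'(q-1), \tag{2.3}$$
and it satisfies $p'+1\le\kappa<p'+2$. Our main results are the following two theorems.

**Theorem 2.3.** *Under (L), for every $f$, every margin $\varepsilon$ and every $\theta\in\Theta_{\rm com}$ with $d_\infty(\theta)<\varepsilon$,*
$$\Gamma=\frac{t(V)}{t(W)}\le\kappa(p,p').$$

**Theorem 2.4.** *Let $1\le p'<p$.*

*(a) There are models of type (L) on $[0,1]$, margins and alternatives for which $\Gamma$ is arbitrarily close to $\kappa(p,p')$.*

*(b) Let $p-p'\ge2$, and consider only models of type (L) on $[0,1]$ whose first parameter is the placebo response, in the sense that the first component of $f$ is $1$ and the others vanish at $0$. The supremum of $\Gamma$ over these models, margins and alternatives is at least $\kappa(p-1,p')$.*

*Consequently, if only the placebo response is common, the supremum of $\Gamma$ over all linear models of all dimensions is $(3+\sqrt5)/2$.*

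**Remark 2.5.** The inequality $\kappa>p'+1$ holds whenever $q\ge2$. A single common parameter can therefore be worth more than half of the patients, but never more than $61.9\%$ of them in the limit considered here. In the extremal examples, the trial with common parameters estimates $\Delta$ and the remaining free parameters together at one set of doses. These doses carry no information on the common parameters, so a trial without the assumption has to use a second set as well.

### 2.4 Non-linear models

Assume (N). We call an interior point $\beta^\circ$ of $B$ *regular* if the following conditions hold.

1. The gradient $\partial m/\partial\beta$ exists and is continuous on $\mathcal D\times U$ for a neighbourhood $U$ of $\beta^\circ$.
2. The components of the gradient at $\beta^\circ$ are linearly independent functions on $\mathcal D$.
3. No other $\beta\in B$ gives the curve $m(\cdot,\beta^\circ)$.

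**Theorem 2.6.** *Assume (N) and let $\beta^\circ$ be regular. Let $\varepsilon_k\to0$, and let $\theta_k\in\Theta_{\rm com}$ converge to $(\beta^\circ,\beta^\circ)$ with $d_\infty(\theta_k)<\varepsilon_k$. Then the corresponding gains $\Gamma_k$ exist for large $k$, and*
$$\limsup_{k\to\infty}\Gamma_k\le\kappa(p,p').$$

The alternatives may approach the margin arbitrarily fast, since no further condition on $d_\infty(\theta_k)/\varepsilon_k$ is needed.

## 3 Finite sample properties

In linear models the comparison with the best possible trial for common parameters can be made at a fixed level. The competitor is the confidence band test of Liu et al. (2009) and Bretz et al. (2018), applied to separate fits from a non-adaptive design. Let $z_{1-\alpha}$ be the $(1-\alpha)$-quantile of the standard normal distribution, and $\chi_{p,\gamma}^2$ the $\gamma$-quantile of the $\chi^2_p$ distribution.

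**Corollary 3.1.** *Assume (L) and $\alpha<\min(\gamma,1/2)$. There is a non-adaptive design with at most*
$$\kappa(p,p')\,\frac{(z_{1-\alpha}+\chi_{p,\gamma})^2}{2\big(\sqrt{\log(1/\alpha)}-\sqrt{\log(1/\gamma)}\big)^2}\;n_{\rm com}(\alpha)+p(p+1)+2$$
*patients for which the confidence band test has level $\alpha$ on $H_{\rm sep}$ and power at least $\gamma$ at $\theta$.*

*Proof.* Let $\mu$ dominate $V$ with mass $t(V)$. By Carathéodory's theorem we may assume that it has at most $p(p+1)/2+1$ support points. Put $n=T_{\rm sep}(z_{1-\alpha}+\chi_{p,\gamma})^2$, and give the dose $d$ to $\lceil n\sigma_\ell\mu(\{d\})/(\sigma t(V))\rceil$ patients of group $\ell$. By (2.2) and Lemma 2.2, the difference $\hat\Delta(d)$ of the two least squares fits has standard deviation $w(d)\le u(d)\sqrt{T_{\rm sep}/n}$.

The test claims equivalence if $|\hat\Delta|+z_{1-\alpha}w<\varepsilon$ on $\mathcal D$. Considering one dose at which the true difference has modulus at least $\varepsilon$ shows that its level is $\alpha$. At $\theta$, with probability at least $\gamma$ we have $|\hat\Delta-\Delta|<\chi_{p,\gamma}w$ wherever $w>0$, and then equivalence is claimed. The bound on the size follows from Theorem 2.3 and (2.1). ∎

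The fraction in Corollary 3.1 tends to $1$ as $\alpha\to0$. We do not claim that it is sharp at a fixed level.

## 4 Dose response examples

The sigmoid Emax model used by Möllenhoff et al. (2019) can be written as
$$m(d,\beta)=E_0+E_{\max}F(z),\qquad z=h\log(d/ED_{50}),\qquad F(z)=1/(1+e^{-z}),$$
with $m(0,\beta)=E_0$. Let $\mathcal D=[0,d_{\max}]$, and let $B$ be a compact set on which $h$ and $ED_{50}$ are positive. Every interior point with $E_{\max}\neq0$ is regular. Indeed, the gradient is continuous and spans the functions $1,F(z),F'(z),zF'(z)$. Identities on $\mathcal D$ extend to all $d>0$ by analyticity, and conditions 2 and 3 then follow by letting $d\to0$ and $d\to\infty$. Theorem 2.6 gives the following upper bounds on the gain for small margins.

| Common parameters | Hill parameter known ($p=3$) | Hill parameter estimated ($p=4$) |
|---|---|---|
| $E_0$ | $(3+\sqrt3)/2\approx2.37$ | $3/2+\sqrt{11/12}\approx2.46$ |
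| $E_0,E_{\max}$ | $3$ | $2+\sqrt2\approx3.41$ |
| $E_0,E_{\max},h$ | – | $4$ |

The gain at a particular alternative can be much smaller. Consider $f(x)=(1,x,1-x^2)^T$ on $[-1,1]$ with $p'=2$. This is the linearization of the Emax model with $h=1$, common $E_0$ and $E_{\max}$ and an unlimited dose range, in the variable $x=(d-ED_{50})/(d+ED_{50})$. For $\Delta=\tau(1-x^2)$ with $0\le\tau\le3\varepsilon/4$ we have
$$\Gamma=1+2(1-\tau/\varepsilon)^2 .$$

To see this, note first that $t(W)=(\varepsilon-\tau)^{-2}$, attained by a point mass at $0$. The Lagrange polynomials for the nodes $-1,0,1$ have a sum of squares of at most $1$ on $[-1,1]$. By (6.3) below, $t(V)\ge(\varepsilon-\tau)^{-2}+2\varepsilon^{-2}$. Conversely, for the measure with masses $u^{-2}$ at these nodes, the right side of (2.2) exceeds the left by $x^2(1-x^2)\{2\varepsilon(\varepsilon-\tau)-\varepsilon^2/2\}\ge0$.

## 5 Conclusion

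When both groups follow the same linear model and the design can be chosen, $p'$ common parameters reduce the required sample size by a factor of less than $p'+2$ in the limit of small levels. We have determined the exact constant. No refinement of the test and no adaptive allocation can exceed it. A trial that is larger by this factor achieves the same power without the assumption, and so needs no preliminary test of it.

The results concern normal errors with known variances, and tests whose level holds on the whole null hypothesis. For a bootstrap test, $\alpha$ has to be read as its actual size. The extremal models are piecewise linear, and we do not claim sharpness within the Emax family. Non-linear models with a fixed margin, and different models in the two groups, are not covered.

## 6 Appendix: Proofs

We first derive the sample size formula (Section 6.1) and reduce the problem to a single curve (Section 6.2). The main inequality is proved in Section 6.3, its sharpness in Section 6.4, and the non-linear version in Section 6.5. For vectors, $|\cdot|$ is the Euclidean norm.

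We use the minimax theorem (Fan, 1953) in the following form. If $\mathcal F$ is a non-empty family of continuous functions on a compact metric space, then
$$\sup_\xi\inf_{\psi\in\mathcal F}\int\psi\,d\xi=\inf_{\psi\in{\rm conv}\,\mathcal F}\max_x\psi(x), \tag{6.1}$$
where $\xi$ runs through the probability measures.

### 6.1 Proof of Proposition 2.1

Consider a trial of size $n$ with level $\alpha$ and power at least $\gamma$. Let $\phi\in\{0,1\}$ indicate a claim of equivalence, and let $v>n/T_\bullet$. By (6.1) there are finitely many $\theta^i\in H_\bullet$ and probabilities $\pi_i$ with $\sum_i\pi_is_{\theta^i}^2\le v/n$ on $\mathcal X$. Then $\bar s=\sum_i\pi_is_{\theta^i}$ satisfies $\bar s^2\le v/n$.

Let $x_1,\dots,x_n$ be the chosen points and $Z_1,\dots,Z_n$ the errors under $\theta$. All expectations are taken under $\theta$. The likelihood ratio of $\theta^i$ to $\theta$ is $\exp\sum_j\{s_{\theta^i}(x_j)Z_j-s_{\theta^i}(x_j)^2/2\}$. Put $L=\sum_j\bar s(x_j)Z_j$. Averaging over $i$ and applying Jensen's inequality gives $\alpha\ge e^{-v/2}\,\mathbb E[\phi e^{L}]$. Successive conditioning gives $\mathbb Ee^{-\lambda L}\le e^{\lambda^2v/2}$ for $\lambda>0$. By Hölder's inequality,
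$$\gamma\le\big(\mathbb E[\phi e^{L}]\big)^{\lambda/(1+\lambda)}\big(\mathbb Ee^{-\lambda L}\big)^{1/(1+\lambda)}\le\alpha^{\lambda/(1+\lambda)}e^{\lambda v/2}.$$
With $a=\sqrt{\log(1/\alpha)}$, $b=\sqrt{\log(1/\gamma)}$ and $\lambda=b/(a-b)$, this becomes $v\ge2(a-b)^2$. Letting $v\downarrow n/T_\bullet$ proves (2.1).

Conversely, let $T>T_\bullet$. There is a design $\xi$ with finite support $x_1,\dots,x_k$ such that $\int s_{\theta'}^2d\xi\ge1/T$ for all $\theta'\in H_\bullet$. Finite support can be achieved by Carathéodory's theorem under (L) and by uniform continuity under (N). Take $\lceil n\xi(\{x_i\})\rceil$ observations at $x_i$. Let $R(\theta')\in\mathbb R^k$ be the vector of cell means, centred by their expectations under $\theta'$ and standardized. Claim equivalence if $\inf_{\theta'\in H_\bullet}|R(\theta')|\ge\chi_{k,1-\alpha}$.

This test has level $\alpha$. Since $|R(\theta')-R(\theta)|\ge\sqrt{n/T}$ on $H_\bullet$, its power is at least $\gamma$ once $\sqrt{n/T}\ge\chi_{k,1-\alpha}+\chi_{k,\gamma}$. It uses at most $n+k$ patients, and $\chi^2_{k,1-\alpha}\sim2\log(1/\alpha)$ as $\alpha\to0$. ∎

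### 6.2 Proof of Lemma 2.2 and a dual formula

Let $E=V$ if $\bullet={\rm sep}$ and $E=W$ if $\bullet={\rm com}$. For a finite measure $\mu$ on $\mathcal D$, let $\xi_\mu$ be the design whose restriction to group $\ell$ is $\sigma_\ell\mu/(\sigma\mu(\mathcal D))$. Write $g_\ell=m(\cdot,\beta_\ell')-m(\cdot,\beta_\ell)$. In any model, the Cauchy–Schwarz inequality gives
$$\sigma^2\mu(\mathcal D)\int s_{\theta'}^2\,d\xi_\mu=\sigma\int\Big(\frac{g_1^2}{\sigma_1}+\frac{g_2^2}{\sigma_2}\Big)d\mu\ge\int(g_1-g_2)^2d\mu. \tag{6.2}$$
If $\theta'\in H_\bullet$, then $g_1-g_2\in E$ and $\|g_1-g_2\|_u\ge1$. If $\mu$ dominates $E$, the right side of (6.2) is therefore at least $1$. Hence $T_\bullet\le\sigma^2t(E)$.

Conversely, let $\xi$ be a design with dose marginal $\bar\xi$, and let $0<a<t(E)$. The measure $a\bar\xi$ does not dominate $E$, so there is $g\in E$ with $\|g\|_u=1$ and $\int g^2d\bar\xi<1/a$. After a change of sign if necessary, $|\Delta+g|=\varepsilon$ at a dose where $|g|=u$. The choice $g_1=\sigma_1g/\sigma$, $g_2=-\sigma_2g/\sigma$ defines a point $\theta'\in H_\bullet$ with $s_{\theta'}^2=g^2/\sigma^2$ in both groups. Hence $T_\bullet\ge\sigma^2a$. ∎

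We have $1/t(E)=\sup_\xi\inf\{\int g^2d\xi:g\in E,\ \|g\|_u=1\}$, where $\xi$ now runs through the probability measures on $\mathcal D$. Applying (6.1) and absorbing the convex weights into the functions yields
$$t(E)=\sup\Big\{\sum_{j=1}^N\|g_j\|_u^2:\ N\ge1,\ g_j\in E,\ \sum_{j=1}^Ng_j^2\le1\text{ on }\mathcal D\Big\}. \tag{6.3}$$
This is a form of the domination theorem of Pietsch (1967) for 2-summing operators.

### 6.3 Proof of Theorem 2.3

If $\Delta\equiv0$, the Kiefer–Wolfowitz theorem gives $t(E)=\dim(E)/\varepsilon^2$, so that $\Gamma=p/q\le p'+1\le\kappa$. From now on let $\Delta\not\equiv0$.

Let $\mu$ dominate $W$, and let $g=(g_1,\dots,g_N)^T$ have components in $V$ with $|g|\le1$ on $\mathcal D$. Put $S=\sum_j\|g_j\|_u^2$. By (6.3) it suffices to prove
$$S\le\kappa\,\mu(\mathcal D).$$
We may assume that the $g_j$ are non-zero and span $V$: otherwise we append small multiples of a basis and rescale by a factor close to $1$. We may also multiply $\mu$ by a factor slightly larger than $1$. Then an $L^2(\mu)$-orthonormal basis $h=(h_1,\dots,h_q)^T$ of $W$ satisfies the strict form of (2.2),
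$$|h(d)|<u(d)\qquad\text{for all }d\in\mathcal D. \tag{6.4}$$
Write $\Delta=\delta^Th$ with $\delta\ne0$.

**Step 1: normalization.** Choose doses $d_j$ and the signs of the $g_j$ such that $g_j(d_j)=\|g_j\|_u\,u(d_j)$. Let $\nu$ be the measure that puts the mass $w_j=\|g_j\|_u^2/(S\,u(d_j)^2)$ at $d_j$. Then
$$\int u^2d\nu=1,\qquad \sum_j\sqrt{w_j}\,g_j(d_j)=\sqrt S .$$
If $\varepsilon$ and $\Delta$ are multiplied by a constant $a>0$ and $\mu$ by $a^{-2}$, then (6.4) is preserved, and both $S$ and $\nu$ are multiplied by $a^{-2}$. We may therefore assume that $\nu$ is a probability measure.

Since $u\le\varepsilon$, we then have $\rho:=\varepsilon-1\ge0$. Minkowski's inequality in $L^2(\nu)$, applied to $\varepsilon=u+|\Delta|$, gives
$$\int\Delta^2d\nu\ge\rho^2. \tag{6.5}$$
From (6.4) we obtain
$$\int|h|^2d\nu<1,\qquad\text{and}\qquad |h(d)|<1\ \text{ whenever }|\Delta(d)|>\rho. \tag{6.6}$$

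**Step 2: splitting off the common parameters.** Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\{x:x^Tg\in W\}$. Then $I-P$ has rank $p'$. The components of $Pg$ span $W$, so $Pg=Ah$ for an $N\times q$ matrix $A$ of rank $q$. Put $M=A^TA$, which is positive definite, and $y=(I-P)g$. Then
$$h^TMh+|y|^2=|g|^2\le1\quad\text{on }\mathcal D. \tag{6.7}$$
With the unit vectors $e_j$ of $\mathbb R^N$ we have $g_j=(A^Te_j)^Th+((I-P)e_j)^Ty$. Insert this into the formula for $\sqrt S$. For every positive definite $q\times q$ matrix $C$ and every $c>0$, the Cauchy–Schwarz inequality gives
$$S\le\Big({\rm tr}(MC^{-1})+\frac{p'}c\Big)\int\big(h^TCh+c|y|^2\big)d\nu. \tag{6.8}$$

**Step 3: a change of metric.** We claim that there is a positive definite matrix $J$ for which the eigenvalues $b_1\ge\dots\ge b_q>0$ of $MJ^{-1}$ satisfy
$$\int h^TJh\,d\nu\le1,\qquad b_1\ge1,\qquad \sum_ib_i\le\mu(\mathcal D). \tag{6.9}$$
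If $\lambda_{\max}(M)\ge1$, take $J=I$. The claim then follows from (6.6) and from ${\rm tr}\,M=\int h^TMh\,d\mu\le\mu(\mathcal D)$.

Now let $\lambda_{\max}(M)<1$. By (6.5) and (6.6), $\rho^2\le|\delta|^2\int|h|^2d\nu<|\delta|^2$. Consider
$$G=(1-\lambda\rho^2)M+\lambda\delta\delta^T .$$
Its largest eigenvalue is below $1$ at $\lambda=0$. It is above $1$ at $\lambda=|\delta|^{-2}$, because $M$ is positive definite. Fix $\lambda\in(0,|\delta|^{-2})$ with $\lambda_{\max}(G)=1$, and define the positive definite matrix
$$J=\frac{I-\lambda\delta\delta^T}{1-\lambda\rho^2}.$$
The first part of (6.9) follows from (6.5) and (6.6). The matrix $J-M=(I-G)/(1-\lambda\rho^2)$ is positive semidefinite and singular, so $b_1=1$.

For the third part we show that $h^TGh\le1$ on $\mathcal D$. Where $|\Delta|\le\rho$, inequality (6.7) gives $h^TGh\le1-\lambda\rho^2+\lambda\Delta^2\le1$. Where $|\Delta|>\rho$, we have $h^TGh\le|h|^2<1$ by (6.6). Integration with respect to $\mu$ yields ${\rm tr}\,G\le\mu(\mathcal D)$.

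The inequality $\delta^TG\delta\le|\delta|^2$ can be written as $(1-\lambda\rho^2)\,\delta^TM\delta\le|\delta|^2(1-\lambda|\delta|^2)$. The Sherman–Morrison formula therefore gives
$${\rm tr}(MJ^{-1})=(1-\lambda\rho^2)\Big({\rm tr}\,M+\frac{\lambda\,\delta^TM\delta}{1-\lambda|\delta|^2}\Big)\le(1-\lambda\rho^2)\,{\rm tr}\,M+\lambda|\delta|^2={\rm tr}\,G .$$
This proves (6.9).

**Step 4: the constant.** Put
$$z=\frac{(q-1)\kappa}{q\kappa-1}\in[0,1),\qquad c=1-\frac{z^2}\kappa\in(0,1],\qquad C=(1-c)J+cM .$$
By (6.7) and (6.9), the integral in (6.8) is at most $1$. Hence
$$S\le\sum_{i=1}^q\varphi(b_i)+\frac{p'}c,\qquad \varphi(b)=\frac b{1-c+cb}.$$
Since $b_1\ge1$, we have $\varphi(b_1)\le b_1\le\kappa b_1-(\kappa-1)$. For any $b>0$, write $x=1-c+cb$. The inequality between the arithmetic and geometric means gives
$$c\{\varphi(b)-\kappa b\}=1+z^2-\frac{1-c}x-\kappa x\le(1-z)^2 .$$
We use this for $b_2,\dots,b_q$ and obtain from (6.9)
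$$S\le\kappa\,\mu(\mathcal D)-(\kappa-1)+\frac{(q-1)(1-z)^2+p'}{c}. \tag{6.10}$$
Finally, the definition of $z$ and equation (2.3) give
$$(q-1)(1-z)^2+\frac{\kappa-1}\kappa z^2=\frac{(q-1)(\kappa-1)}{q\kappa-1}=\kappa-1-p' .$$
Thus $(q-1)(1-z)^2+p'=c(\kappa-1)$, and the last two terms in (6.10) cancel. ∎

### 6.4 Proof of Theorem 2.4

For $a^2+b^2=1$ put
$$Q(a,b)=\frac{1+(a\sqrt{q-1}+b\sqrt{p'})^2}{1+(q-1)a^2}.$$
This is the ratio of the quadratic forms with matrices
$$\begin{pmatrix}q&\sqrt{p'(q-1)}\\ \sqrt{p'(q-1)}&1+p'\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}q&0\\0&1\end{pmatrix}.$$
Its maximum is their largest generalized eigenvalue, which is $\kappa$ by (2.3). Fix a maximizer with $a,b>0$ if $q\ge2$. If $q=1$, take $(a,b)=(0,1)$ and omit the third block below.

**(a)** Let $0<\eta<1/(q+1)$. We construct $f=(f_0,f_1,f_2)$ with values in $\mathbb R^{p'}\times\mathbb R\times\mathbb R^{q-1}$, where $f_0$ belongs to the common parameters. Consider the vectors
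$$\text{type A: }\Big(\frac{b\,\zeta_0}{\sqrt{p'}},\ \zeta_1,\ \frac{a\,\zeta_2}{\sqrt{q-1}}\Big),\qquad \text{type B: }\Big(0,\ (1-\eta)\zeta_1,\ \frac{\zeta_2}{\sqrt{q-1}}\Big).$$
Here $\zeta_0,\zeta_1,\zeta_2$ run through all sign vectors of the respective lengths, except that the first entry of $\zeta_0$ is $+1$. Assign these vectors as values of $f$ to distinct nodes in $(0,1]$, the last of which is $1$. Add the node $0$ with $f(0)=(b/\sqrt{p'},0,\dots,0)^T$, and interpolate linearly.

Take $\Delta=f_1$ and $\varepsilon=1+\eta^2$. Then $u=\eta^2$ at the nodes of type A, and $u\ge\eta$ at those of type B. Between adjacent nodes, $u$ is concave and the elements of $V$ are affine. It therefore suffices to check (2.2) at the nodes.

Let $\mu$ be uniform on the nodes of type B, with total mass
$$s=\eta^{-4}\{(1-\eta)^{-2}+(q-1)a^2\}.$$
Its information matrix for $W$ is diagonal, with entries $s(1-\eta)^2$ and $s/(q-1)$. The left side of (2.2) equals $\eta^4$ at the nodes of type A, $q/s\le\eta^2$ at those of type B, and $0$ at the dose $0$. Hence $t(W)\le s$.

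The average of $ff^T$ over the nodes of type A is a diagonal matrix. Its entries $c_i$ are $b^2/p'$, $1$ and $a^2/(q-1)$ in the three blocks. In particular, the components of $f$ are linearly independent. Let $\mu$ now be any measure dominating $V$. Averaging (2.2) over the nodes of type A gives
$$\eta^4\ge\sum_ic_i(I_\mu^{-1})_{ii}\ge\sum_i\frac{c_i}{(I_\mu)_{ii}} .$$
On $[0,1]$ we have $f_1^2\le1$ and $|f_0|^2+|f_2|^2\le1$. So the diagonal entry of $I_\mu$ belonging to $f_1$ is at most $\mu(\mathcal D)$, and so is the sum of all other diagonal entries. By the Cauchy–Schwarz inequality,
$$\eta^4\mu(\mathcal D)\ge1+\big(b\sqrt{p'}+a\sqrt{q-1}\big)^2 .$$
Therefore $\liminf_{\eta\to0}t(V)/t(W)\ge Q(a,b)=\kappa$.

**(b)** Append a piecewise linear regressor $f_3$ whose coefficient is not common. Let it be $1$ at the nodes of type B and $0$ at all other nodes. It is not in the span of $f$, because it vanishes at the nodes of type A. Enlarging $V$ cannot decrease $t(V)$.

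Under the uniform measure on the nodes of type B, the function $f_3$ is orthogonal to $f_1$ and $f_2$. The left side of (2.2) for the enlarged $W$ changes only at the nodes of type B, where it becomes $(q+1)/s\le\eta^2$. So $t(W)\le s$ still holds.

If $f_{0,1}$ is the first component of $f_0$, then $\sqrt{p'}f_{0,1}/b+f_3\equiv1$. Replacing $f_{0,1}$ by the constant $1$ therefore changes neither $V$ nor $W$. All other regressors vanish at $0$. We obtain models with $p+1$ parameters, the first being the placebo response, whose gains have lower limit at least $\kappa(p,p')$. This proves (b) after relabelling $p$.

The last assertion follows from (b) and Theorem 2.3, because $\kappa(p,1)$ increases to $(3+\sqrt5)/2$ as $p\to\infty$. ∎

### 6.5 Proof of Theorem 2.6

We suppress the index $k$, and all limits refer to $k\to\infty$. Define
$$f(d)=\int_0^1\frac{\partial m}{\partial\beta}\big(d,\beta_2+x(\beta_1-\beta_2)\big)\,dx .$$
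This function converges uniformly to the gradient at $\beta^\circ$, and $m(\cdot,\beta_1)-m(\cdot,\beta_2)=(\beta_1-\beta_2)^Tf$ holds exactly. Define $V,W,\Delta,u$ from this $f$ as in Section 2.3, and $E$ as in Section 6.2. For large $k$, Theorem 2.3 gives $t(V)\le\kappa\,t(W)$. It therefore suffices to show that
$$T_\bullet/\{\sigma^2t(E)\}\to1 .$$

Put $u_0=\min u$, which tends to $0$, and let $\mu_0$ be the uniform distribution on $\mathcal D$. We need three facts. First, for every fixed $K$, uniformly in $d$ and in $|b|\le Ku_0$,
$$m(d,\beta_\ell+b)-m(d,\beta_\ell)=b^Tf(d)+o(u_0). \tag{6.11}$$
Second, there is $c>0$ such that for large $k$, all $b\in\mathbb R^p$ and all $\beta'\in B$,
$$\int(b^Tf)^2d\mu_0\ge c|b|^2,\qquad\int\{m(\cdot,\beta')-m(\cdot,\beta_\ell)\}^2d\mu_0\ge c|\beta'-\beta_\ell|^2. \tag{6.12}$$
The first inequality follows from conditions 1 and 2, and so does the second for $\beta'$ in a small ball around $\beta^\circ$. Outside this ball it follows from condition 3 and compactness. Third,
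$$u_0^{-2}\le t(E)=O(u_0^{-2}). \tag{6.13}$$
For the lower bound use (6.3) with the single function $\Delta/\max|\Delta|$, or with any element of $W$ of maximum norm $1$ if $\Delta\equiv0$. For the upper bound note that by (6.12) a fixed multiple of $u_0^{-2}\mu_0$ dominates $V$.

Fix $\eta\in(0,1)$.

*Lower bound for $T_\bullet$.* Let $\xi$ be any design, with dose marginal $\bar\xi$. The measure $(1-\eta)t(E)\{(1-\eta)\bar\xi+\eta\mu_0\}$ has too little mass to dominate $E$. By (6.12) and (6.13) there is thus $g=b^Tf\in E$ with
$$\|g\|_u=1,\qquad\int g^2d\bar\xi\le\frac1{(1-\eta)^2t(E)},\qquad|b|^2\le\frac{u_0^2}{c\eta(1-\eta)} .$$
Choose its sign as in Section 6.2, and put $\beta_1'=\beta_1+(1+\eta)\sigma_1b/\sigma$ and $\beta_2'=\beta_2-(1+\eta)\sigma_2b/\sigma$. By (6.11), $d_\infty(\theta')\ge\varepsilon+\eta u_0-o(u_0)$, so $\theta'\in H_\bullet$ for large $k$. Also $|s_{\theta'}|=(1+\eta)|g|/\sigma+o(u_0)$. These estimates are uniform in $\xi$, and with (6.13) they give
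$$\frac1{T_\bullet}\le\frac{(1+\eta)^2(1-\eta)^{-2}+o(1)}{\sigma^2t(E)} .$$

*Upper bound for $T_\bullet$.* Let $\mu$ dominate $E$ with mass $t(E)$, and put $\mu'=\mu+\eta\,t(E)\mu_0$. Take $\theta'\in H_\bullet$, and apply (6.2) to $\mu'$.

If $|\beta_\ell'-\beta_\ell|^2\ge u_0^2/(c\eta)$ for some $\ell$, the middle term of (6.2) is at least $\int g_\ell^2d\mu'$. This is at least $1$ by (6.12) and (6.13).

Otherwise (6.11) gives $g_1-g_2=g+o(u_0)$ with $g\in E$. Since $\|g_1-g_2\|_u\ge1$, we have $\|g\|_u\ge1-o(1)$. Domination and (6.13) then show that the last term of (6.2) is at least $1-o(1)$, uniformly in $\theta'$.

Hence $T_\bullet\le(1+\eta+o(1))\,\sigma^2t(E)$. In particular $0<T_\bullet<\infty$ for large $k$, so Proposition 2.1 applies. Letting $\eta\to0$ completes the proof. ∎
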